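\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTE}{\mathrm{OPT}_{\mathrm{exp}}}
\newcommand{\cm}{c_{\max}}

\begin{document}
\title{Adaptive Multi-Feature Profit Maximization under a Hard Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In adaptive multi-feature budgeted profit maximization, the features of a product spread independently through a social network, and a seller buys seed users one at a time while watching the cascades. Chen, Guo and Wu gave a policy with ratio $1-e^{-(1-\epsilon)}$, but it meets the budget $B$ only in expectation and can spend almost $2B$. When the budget must hold in every execution, the best published ratio we know of is $(1-1/e)/2\approx0.316$, even for one feature.

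We give a policy that never exceeds the budget and earns at least $1/2-\epsilon$ times the optimal adaptive profit under the same constraint. More precisely, its ratio is $1-(1-\mu)e^{2\mu-1}-\epsilon$, where $\mu=\min\{1/2,\cm/B\}$ and $\cm\le B$ is the largest seed cost. This tends to $1-1/e-\epsilon$ as seeds become cheap. The policy uses only sampling, and it runs in time polynomial in the input size and $1/\epsilon$. The proof couples the greedy policy with a partly simulated optimal policy, which reduces the problem to deciding when to stop.
\end{abstract}

\section{Introduction}
Viral marketing pays a few users to adopt a product and relies on them to persuade others. Its standard formulation is influence maximization (IM) in the independent cascade (IC) model \cite{Kempe}. In the multi-feature model (MF-model) \cite{MF}, each feature of the product has its own cascade, and a user buys once the accepted features carry enough weight.

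Chen, Guo and Wu \cite{CGW} introduced multi-feature budgeted profit maximization (MBPM) in this model. Their main theorem concerns adaptive policies, which observe each cascade before choosing the next seed. It gives the ratio $1-e^{-(1-\epsilon)}$ in expected time $O(pq(n+m)\Lambda)$. Here the network has $n$ users and $m$ edges, there are $q$ features, $p$ bounds the number of seeds, and $\Lambda=\epsilon^{-2}\log(n/\epsilon)$. Their policy buys its last seed with some probability even if the remaining money does not cover it. A seller with a fixed sum cannot run it.

Without feedback, a hard budget is handled by guessing the most valuable seeds of an optimal solution and buying them first \cite{Sviridenko}. An optimal adaptive policy has no fixed list of such seeds. After many cheap seeds it may buy an expensive one, whose identity and price depend on all the earlier cascades. So one does not know how much money to reserve. We show that the greedy policy can make this decision as it runs.

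Our contributions are the following. Put
\begin{equation}\label{eq:alpha}
\mu=\min\Big\{\frac12,\frac{\cm}{B}\Big\},\qquad
\alpha=1-(1-\mu)e^{2\mu-1},\qquad
\beta=1-e^{-(1-\cm/B)} .
\end{equation}
As $\mu$ grows from $0$ to $1/2$, $\alpha$ decreases from $1-1/e$ to $1/2$.
\begin{itemize}
\item We prove that the greedy policy, stopped at a suitable time and completed with one more seed, has ratio $\alpha\ge1/2$ under a hard budget. An explicit rule gives the time (Theorem~\ref{thm:oracle}).
\item Under the noise model, where all expectations must be sampled, we obtain the ratio $\alpha-\epsilon$ in expected time $O((n+m)(pq\Lambda+p^3\Lambda^2))$ (Theorem~\ref{thm:main}). With one feature and unit profits, this raises the ratio for budgeted adaptive IM from about $0.316$ to $1/2-\epsilon$.
\item The same policy has ratio $\beta-\epsilon$ against the benchmark of \cite{CGW}, which may overspend. For cheap seeds it therefore retains the guarantee of \cite{CGW}.
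\end{itemize}
We do not obtain $1-1/e$ under a hard budget for arbitrary costs, and our running time exceeds that of \cite{CGW} by the term containing $p^3$.

\medskip
\noindent\textbf{Organization.} Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} recalls the model. Section~\ref{sec:problem} defines the problem and proves the coupling lemma. Section~\ref{sec:alg} presents and analyzes the policies. Section~\ref{sec:conclusion} concludes.

\section{Related Works}\label{sec:related}
For a monotone submodular set function under a knapsack constraint, partial enumeration gives the ratio $1-1/e$ \cite{Sviridenko}. Improving this ratio is NP-hard already for maximum coverage \cite{Feige}, a special case of our problem. The better of the greedy solution and the best single item has ratio only about $0.429$ \cite{KSS,BXB}. Yaroslavtsev, Zhou and Avdiukhin \cite{YZA} obtained $1/2$ with \textsc{Greedy+Max}, which adds the best affordable item to every greedy prefix and returns the best result. Our policy is an adaptive counterpart of their algorithm, and the idea of treating one expensive optimal item separately is theirs. Their algorithm chooses the prefix in hindsight, and their proof fixes the expensive item in advance. Neither step is available in our setting.

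Golovin and Krause \cite{GK} proved that IM with full-adoption feedback is adaptive submodular. This gives the ratio $1-1/e$ for a cardinality constraint or an expected budget. Huang \textit{et al.} \cite{Huang} gave a sampling implementation, on which \cite{CGW} builds. The closest results for a hard budget are those of Yuan and Tang \cite{YT} and of Guo, Feng, Zhang and Wang \cite{GFZW}. Both randomize between adaptive greedy and a single seed. Under full feedback this scheme gives $(1-1/e)/2$, up to sampling error.

Non-adaptive IM can now be approximated within $1-1/e-\epsilon$ in nearly linear time \cite{Seddighin,Zhang}. However, a fixed seed set cannot always earn half of the adaptive optimum, since the adaptivity gap is at least $2.618$ \cite{AH}. Analyses that mix independent copies of a realization have been used to bound adaptivity gaps, for example by Peng and Chen \cite{PC}. We use such a mixture to construct a stopping time. We also use the observation of Tang and Yuan \cite{TY} that a residual network cannot have a larger adaptive optimum than the original one.

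\section{Profit Maximization under the MF-model}\label{sec:model}
\subsection{Multi-Feature Diffusion Model}
Let $G=(V,E)$ be a directed graph with $|V|=n$ and $|E|=m$. User $u$ has a cost $c(u)>0$, a profit $b(u)\ge0$, and nonnegative feature weights $w_u^1,\dots,w_u^q$ with sum $1$. A seed accepts all $q$ features. Each feature spreads by an independent IC process with its own edge probabilities. A user buys if the total weight of the accepted features reaches an independent threshold, uniform in $[0,1]$.

\subsection{Equivalent Diffusion Process}
We use the multi-level graph $\widehat G$ of \cite{CGW}. It consists of $q$ disjoint copies of $G$, where copy $i$ carries the probabilities of feature $i$. The copies of $u$ form the set $\widehat u=\{u_1,\dots,u_q\}$. Give $u_i$ the weight $a(u_i)=b(u)w_u^i$, and extend $a$ and $c$ additively to sets.

In a random realization $\Phi$, each edge of $\widehat G$ is independently live with its given probability. We write $\Phi=(X_y)_y$, where $X_y$ is the set of heads of the live edges leaving node $y$. The variables $X_y$ are independent. A seed set $S$ \emph{infects} the set $I_\Phi(S)$ of nodes reachable from $\bigcup_{u\in S}\widehat u$ by live paths. Averaged over the thresholds, its profit is $a(I_\Phi(S))$.

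\subsection{Property of the Marginal Profit}
For a set $A$ of nodes of $\widehat G$, let $\Delta(u\mid A)$ be the expected weight reachable from $\widehat u\setminus A$ by live paths in $\widehat G-A$. Deleting nodes can only destroy paths, so
\begin{equation}\label{eq:mono}
A\subseteq A'\quad\Longrightarrow\quad \Delta(u\mid A)\ge\Delta(u\mid A').
\end{equation}

\section{Adaptive MBPM Problem with a Hard Budget}\label{sec:problem}
\subsection{Problem Definition}
As in \cite{CGW}, policies receive full-adoption feedback. After seeding $S$, a policy's observations are the set $A=I_\Phi(S)$ and the values $X_y$ for $y\in A$. No live edge leaves $A$, and the other variables $X_y$ keep their prior distribution. Hence the conditional expected marginal profit of $u$ is $\Delta(u\mid A)$. Let $f_{\rm avg}(\pi)$ denote the expected profit of a policy $\pi$.

\begin{definition}[Hard and Expected Budgets]
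A policy meets the \emph{hard budget} $B$ if its seeds cost at most $B$ in every execution. It meets the \emph{expected budget} $B$ if, for every realization, its cost averaged over its own coins is at most $B$. The optimal values of $f_{\rm avg}$ in these two classes are $\OPT$ and $\OPTE$.
\end{definition}

The benchmark of \cite{CGW} is $\OPTE$. The value $\OPT$ is attained by a deterministic policy. We assume that $\cm=\max_uc(u)\le B$ and that $W=\sum_ub(u)>0$. Let $p$ be the largest number of users with total cost at most $B$, and let $M=\max_u\Delta(u\mid\emptyset)$. Since $\Delta(u\mid\emptyset)\ge b(u)$,
\begin{equation}\label{eq:scale}
W/n\le M\le\OPT\le\OPTE .
\end{equation}

\subsection{Coupling with a Shadow Policy}
We want an optimal policy to tell the greedy policy when to stop. If it runs on the true realization, its advice depends on edges that greedy has not seen. If it runs on an independent realization, it can profit from edges that greedy has found blocked. The following construction avoids both problems. It is used only in the analysis.

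\begin{definition}[Interleaving]
Let $\pi$ be a deterministic policy, and let $\Phi=(X_y)$ and $\Phi'=(X'_y)$ be independent realizations. An interleaving maintains a real set $A$ and a shadow set $H$, both initially empty. It makes two kinds of moves.
\begin{enumerate}
\item A \emph{real move} seeds a new user in $\Phi$ and adds its cascade to $A$. It reads $X_y$ for each node $y$ entering $A$.
\item A \emph{shadow move} plays the next seed of $\pi$ and adds its cascade to $H$. When $y$ enters $H$, its live out-neighbors are taken to be $X_y$ if $y\in A$, and $X'_y$ otherwise. These answers are the only feedback given to $\pi$.
\end{enumerate}
The choice of move, and of the user in a real move, may depend on the values read so far and on private coins. The interleaving may end only after $\pi$ has halted.
\end{definition}

\begin{lemma}\label{lem:shadow}
Let $o_1,o_2,\dots$ be the shadow seeds of an interleaving. Let $A^{(j)}$ be the real set when $o_j$ is played, and let $A^{\rm end}$ be the final real set. Then
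\[
f_{\rm avg}(\pi)\le\E\Big[a(A^{\rm end})+\sum_j\Delta(o_j\mid A^{(j)})\Big].
\]
\end{lemma}
\begin{IEEEproof}
Call $y$ \emph{touched} once $X_y$ or $X'_y$ has been read, and let $X^*_y$ be the one read first. When the interleaving ends, touch each remaining node by reading $X'_y$. Conditional on the past, the value read when $y$ is first touched has the law of $X_y$. Thus, for any real functions $\psi_y$, the product
\[
\prod_{y\text{ touched}}\psi_y(X^*_y)\prod_{y\text{ untouched}}\E[\psi_y(X_y)]
\]
is a martingale along the sequence of reads. Therefore $\E\prod_y\psi_y(X^*_y)=\prod_y\E[\psi_y(X_y)]$, and $\Phi^*=(X^*_y)$ has the law of $\Phi$.

When $y$ enters $H$, either it is already in $A$ and $X^*_y=X_y$, or it is untouched and $X^*_y=X'_y$. In both cases $\pi$ is told $X^*_y$. So the shadow moves execute $\pi$ on $\Phi^*$, and the final shadow set satisfies $\E[a(H^{\rm end})]=f_{\rm avg}(\pi)$.

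Let $H^{(j)}$ be the shadow set just before $o_j$ is played, and let $N_j$ be the set added by this move. Every $y\in N_j$ is reached from $\widehat{o_j}$ by a path inside $N_j$ whose edges are reported live during the move. If a node of this path lies in $A^{(j)}$, the next edge is live in $\Phi$, so the next node also lies in $A^{(j)}$. Hence, when $y\notin A^{(j)}$, the whole path avoids $A^{(j)}\cup H^{(j)}$ and is live in $\Phi'$. Before the move, $X'_z$ has not been read for any $z\notin H^{(j)}$. The conditional expectation of $a(N_j\setminus A^{(j)})$ given the past is therefore at most
\[
\Delta(o_j\mid A^{(j)}\cup H^{(j)})\le\Delta(o_j\mid A^{(j)}).
\]
The lemma follows because $H^{\rm end}\subseteq A^{\rm end}\cup\bigcup_j(N_j\setminus A^{(j)})$.
\end{IEEEproof}

\section{Algorithm and Theoretical Analysis}\label{sec:alg}
We first analyze greedy selection with approximate marginal profits. We then apply the analysis to the oracle model and to the noise model.

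\subsection{Stopping the Adaptive Greedy Algorithm}
Fix $\theta\in[0,1/120]$, and put $\zeta=\theta M/p$.

\begin{definition}[Accurate Greedy Run]
A \emph{$\theta$-accurate run} starts with $S_0=A_0=\emptyset$. Its candidates at step $t$ are
\[
C_t=\{u\notin S_t:c(u)\le B-c(S_t)\}.
\]
If $C_t=\emptyset$, the run ends and we set $T=t$. Otherwise it uses $A_t$ and fresh coins to produce nonnegative estimates that always satisfy
\begin{equation}\label{eq:acc}
|\widehat\Delta_t(u)-\Delta(u\mid A_t)|\le\theta\Delta(u\mid A_t)+\zeta\qquad(u\in V).
\end{equation}
It chooses $v_t\in C_t$ maximizing $\widehat\Delta_t(u)/c(u)$, with a fixed rule for ties. It then sets $S_{t+1}=S_t\cup\{v_t\}$ and $A_{t+1}=I_\Phi(S_{t+1})$.
\end{definition}

Note that $T\le p$. Let $\F_t$ be the history up to the choice of $v_t$, before its cascade is seen. In this subsection we condition on an arbitrary value of $\widehat\Delta_0$, so $\F_0$ is trivial. For $t<T$ define
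\[
d_t=\Delta(v_t\mid A_t),\qquad h_t=\max_{u\in C_t}\Delta(u\mid A_t),\qquad
\widehat d_t=\widehat\Delta_t(v_t),\qquad \widehat h_t=\max_{u\in C_t}\widehat\Delta_t(u),
\]
and $\rho_t=\widehat d_t/c(v_t)$. Define also
\begin{align*}
R_t&=\E\Big[\sum_{k\ge t}d_k\Bigm|\F_t\Big],&
Q_t&=R_t+\tfrac12\E[h_{t+1}\mid\F_t],\\
K_t&=d_t+\E[Z_{t+1}\mid\F_t],&
Z_t&=\max\{(d_t+h_t)/2,\;K_t\}.
\end{align*}
All these quantities are $0$ for $t\ge T$. Thus $R_t$ is the expected gain from finishing the run, and $h_t$ is the expected gain from buying the best candidate and stopping. The quantity $Z_t$ is the value of an auxiliary stopping problem, which the policy will not need to solve.

Stopping times $\tau\le T$ may use extra randomness independent of $\Phi$ and of the run's coins. For every such $\tau$,
\begin{equation}\label{eq:stop}
\E[a(A_\tau)]=\E\sum_{t<\tau}d_t,\qquad
\E\Big[2\sum_{t<\tau}d_t+d_\tau+h_\tau\Big]\le2Z_0 .
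\end{equation}
The equality holds because $d_t$ is the conditional expected gain of step $t$. The inequality holds because $\sum_{k<t}d_k+Z_t$ is a supermartingale. The run meets the hard budget, so $R_0\le\OPT$. By \eqref{eq:acc} and \eqref{eq:scale},
\begin{equation}\label{eq:err}
\E\sum_t|\widehat d_t-d_t|\le\theta R_0+p\zeta\le2\theta\,\OPT .
\end{equation}

We next index the run by money spent. For $x\in[0,B]$, let
\[
t(x)=\max\{t\le T:c(S_t)\le x\},\qquad \rho(x)=\rho_{t(x)},\qquad
r(x)=\E[\rho(x)],\qquad F(x)=\int_0^xr(y)\,dy .
\]
Each $t(x)$ is a stopping time, since $c(v_t)$ is known at $\F_t$. By construction,
\begin{equation}\label{eq:int}
\sum_{t<t(x)}\widehat d_t\le\int_0^x\rho(y)\,dy\le\sum_{t\le t(x)}\widehat d_t .
\end{equation}
A user with $c(u)\le B-y$ is either a seed or a candidate at step $t(y)$. So \eqref{eq:mono}, \eqref{eq:acc} and the greedy choice give
\begin{equation}\label{eq:dens}
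(1-\theta)\Delta(u\mid A_{t(z)})\le c(u)\rho(y)+\zeta
\qquad\text{if }y\le z\text{ and }c(u)\le B-y .
\end{equation}

Part (a) of the next lemma is the main step. Part (b) is the usual adaptive greedy inequality \cite{GK}, with error terms.

\begin{lemma}\label{lem:two}
For every $x\in[0,B-\cm]$:
\begin{enumerate}
\item[(a)] $(1-4\theta)\OPT\le2Z_0-F(x)+x\,r(x)$;
\item[(b)] $(1-4\theta)\OPTE\le F(x)+B\,r(x)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We use interleavings whose real moves follow the greedy run. To \emph{advance the clock to $z$} means to make real moves until the run is at step $t(z)$.

(a) Let $\pi$ be a deterministic policy attaining $\OPT$. First advance the clock to $x$. While $\pi$ has not halted, let $\ell$ be the cost of its seeds so far, and let $o$ be its next seed.
\begin{itemize}
\item If $\ell+2c(o)\le B$, advance the clock to $\max\{x,\ell+c(o)\}$ and play $o$.
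\item Otherwise call $o$ \emph{special}. Advance the clock to $B-c(o)$. Then play $o$ and all later seeds of $\pi$, with no further real moves.
\end{itemize}
The clock never moves back, because $B-c(o)\ge\ell$ by the hard budget and $B-c(o)\ge x$ by hypothesis. Let $\xi$ be its final value, and put $\tau=t(\xi)$. Whether the real move $v_t$ is made depends only on $\F_t$ and $\Phi'$. So $\tau$ is a stopping time to which \eqref{eq:stop} applies.

There is at most one special seed $o^*$. It has cost $B-\xi\le B-c(S_\tau)$, so $\Delta(o^*\mid A_\tau)\le h_\tau$.

Give the other shadow seeds, in their order of play, consecutive intervals starting from $0$, with lengths equal to their costs. We claim that if such a seed $o$ is played at clock value $z$, then every $y$ in its interval satisfies
\begin{equation}\label{eq:fit}
y\le z\qquad\text{and}\qquad c(o)\le B-y .
\end{equation}
A seed played under the first rule has the interval $[\ell,\ell+c(o)]$, and \eqref{eq:fit} follows from that rule. Now let $\ell^*$ be the cost spent by $\pi$ before $o^*$. The seeds after $o^*$ have total cost at most
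\[
B-\ell^*-c(o^*)=\xi-\ell^*<c(o^*)=B-\xi .
\]
So their intervals lie in $[\ell^*,\xi]$, and each costs less than $B-\xi$. They are played at $z=\xi$, which proves the claim.

Since $x\le z$ and $\cm\le B-x$, \eqref{eq:fit} remains true with $\max\{x,y\}$ in place of $y$. Put $\widetilde\rho(y)=\rho(\max\{x,y\})$. Averaging \eqref{eq:dens} over the interval $J$ of $o$ gives
\[
(1-\theta)\Delta(o\mid A_{t(z)})\le\int_J\widetilde\rho(y)\,dy+\zeta .
\]
There are at most $p$ intervals. They lie in $[0,\xi]$ and have disjoint interiors. Lemma~\ref{lem:shadow} and \eqref{eq:stop} now yield
\[
(1-\theta)\OPT\le\E\Big[\sum_{t<\tau}d_t+h_\tau+\int_0^\xi\widetilde\rho\Big]+\theta M .
\]
Moreover, $\int_0^\xi\widetilde\rho=\int_0^\xi\rho-\int_0^x\rho+x\rho(x)$. By \eqref{eq:int} and \eqref{eq:err}, the expectation of this integral is at most
\[
\E\sum_{t\le\tau}d_t+2\theta\,\OPT-F(x)+x\,r(x).
\]
Substituting, and using \eqref{eq:stop} and $M\le\OPT$, proves (a).

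(b) Let $\pi$ meet the expected budget. On each realization it buys at most $p+1$ seeds in expectation. This is clear if $p=n$. Otherwise let $c'$ be the $(p+1)$st smallest cost. The $p+1$ cheapest users cost more than $B$, so every set $S$ satisfies $c(S)\ge B+(|S|-p-1)c'$. Taking expectations proves the bound.

For each outcome of the coins of $\pi$, advance the clock to $x$ and then play all of $\pi$. The realization $\Phi^*$ agrees with $\Phi$ on $A_{t(x)}$ and with $\Phi'$ elsewhere, so it does not depend on those coins. Conditional on the run and on $\Phi'$, the shadow seeds thus have expected cost at most $B$ and expected number at most $2p$. Average Lemma~\ref{lem:shadow} over the coins, and apply \eqref{eq:dens} with $y=z=x$:
\[
(1-\theta)f_{\rm avg}(\pi)\le(1-\theta)\E\sum_{t<t(x)}d_t+B\,r(x)+2\theta M .
\]
By \eqref{eq:acc} and \eqref{eq:int}, the first term on the right is at most $F(x)+\theta M$. Since $M\le\OPTE$, this proves (b).
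\end{IEEEproof}

\begin{lemma}\label{lem:value}
With $\alpha$ and $\beta$ as in \eqref{eq:alpha}, we have $Z_0\ge(\alpha-5\theta)\OPT$ and $Z_0\ge(\beta-5\theta)\OPTE$.
\end{lemma}
\begin{IEEEproof}
Scale the costs so that $B=1$. Put $Z=Z_0+2\theta\,\OPT$ and $P=(1-4\theta)\OPT$. Since $Z_0\ge R_0$, \eqref{eq:int} and \eqref{eq:err} give $F(x)\le Z$ for all $x$. The function $F$ is absolutely continuous, with $F'=r$ almost everywhere. Multiplying Lemma~\ref{lem:two}(b) by $e^x$ and integrating gives
\begin{equation}\label{eq:exp}
F(x)\ge(1-e^{-x})(1-4\theta)\OPTE\qquad(0\le x\le1-\cm).
\end{equation}
Taking $x=1-\cm$ proves the second assertion, because $4\beta+2<5$.

For the first assertion it likewise suffices to show that $Z\ge\alpha P$. If $\mu=1/2$, this follows from Lemma~\ref{lem:two}(a) at $x=0$. Otherwise $\mu=\cm<1/2$. By Lemma~\ref{lem:two}(a), the function $(F(x)+P-2Z)/x$ has nonnegative derivative almost everywhere on $(0,1-\mu]$. Compare its values at $1-2\mu$ and $1-\mu$, using \eqref{eq:exp} and $F\le Z$:
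\[
\frac{2(P-Z)-Pe^{2\mu-1}}{1-2\mu}\le\frac{P-Z}{1-\mu}.
\]
This rearranges to $P-Z\le(1-\mu)e^{2\mu-1}P$, as required.
\end{IEEEproof}

It remains to earn $Z_0$ without computing it. Stopping really earns $h_t$, whereas the auxiliary problem pays only $(d_t+h_t)/2$. This difference lets us use $Q_t$, which depends only on the unstopped run.

\begin{lemma}\label{lem:rule}
For all $t\le T$ we have $Z_t\le\max\{h_t,Q_t\}$. If $\sigma\le T$ is a stopping time such that $h_t\le Q_t$ for all $t<\sigma$, then
\[
Z_0\le\E\Big[\sum_{t<\sigma}d_t+\max\{h_\sigma,Q_\sigma\}\Big].
\]
\end{lemma}
\begin{IEEEproof}
We have $d_t\le h_t$ and $d_t\le R_t$. Also $h_{t+1}\le h_t$, by \eqref{eq:mono} and $C_{t+1}\subseteq C_t$. Backward induction from $T$ gives
\[
\max\{R_t,h_t/2\}\le Z_t\le R_t+h_t/2 .
\]
In particular, $Z_{t+1}\le R_{t+1}+h_{t+1}/2\le2Z_{t+1}$. Taking conditional expectations and adding $d_t$ gives
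\[
K_t\le Q_t\le2K_t-d_t\qquad(t<T).
\]
The left inequality and $d_t\le h_t$ prove the first assertion. If $h_t\le Q_t$, the right inequality gives $(d_t+h_t)/2\le K_t$, so $Z_t=K_t$. Hence $\sum_{k<t}d_k+Z_t$, stopped at $\sigma$, is a martingale. Thus $Z_0=\E[\sum_{t<\sigma}d_t+Z_\sigma]$, and the second assertion follows from the first.
\end{IEEEproof}

\subsection{Stopped Greedy Algorithm under the Oracle Model}
In this subsection an oracle supplies the marginal profits and the values $Q_t$ of the exact run ($\theta=0$). The oracle of \cite{CGW} supplies only the former. The next subsection dispenses with both.

\begin{algorithm}[htbp]
\caption{Stopped-Greedy}\label{alg:oracle}
\begin{algorithmic}[1]
\State $t\gets0$; $S_0\gets\emptyset$; $A_0\gets\emptyset$;
\While{$C_t\ne\emptyset$}
\State $v_t\gets\arg\max_{u\in C_t}\Delta(u\mid A_t)/c(u)$;
\If{$h_t\ge Q_t$}
\State seed $\arg\max_{u\in C_t}\Delta(u\mid A_t)$ and halt;
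\EndIf
\State seed $v_t$; $S_{t+1}\gets S_t\cup\{v_t\}$; observe $A_{t+1}$; $t\gets t+1$;
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:oracle}
Algorithm~\ref{alg:oracle} meets the hard budget. Its expected profit is at least $\max\{\alpha\,\OPT,\ \beta\,\OPTE\}$, and in particular at least $\OPT/2$.
\end{theorem}
\begin{IEEEproof}
Only candidates are bought, so the budget holds. Let $\sigma$ be the first step with $h_\sigma\ge Q_\sigma$. It exists because $h_T=Q_T=0$. The expected profit is $\E[\sum_{t<\sigma}d_t+h_\sigma]$, which is at least $Z_0$ by Lemma~\ref{lem:rule}. Now apply Lemma~\ref{lem:value} with $\theta=0$.
\end{IEEEproof}

\begin{remark}
The bound $\OPT/2$ in Theorem~\ref{thm:oracle} also holds if some users cost more than $B$, since the proof of Lemma~\ref{lem:two}(a) at $x=0$ and $\theta=0$ does not use $\cm\le B$. The constant $1/2$ is tight for this algorithm. Take $B=1$, no edges, two users of cost and profit $1/2$, and one user of small cost $\eta$ and profit $2\eta$. The algorithm earns $1/2+2\eta$, while $\OPT=1$.
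\end{remark}

\begin{remark}
For arbitrary costs, no policy with a hard budget can keep the ratio $1-1/e$ against $\OPTE$. With $B=1$ and two isolated users of cost $(1+\eta)/2$ and profit $1$, we have $\OPT=1$ and $\OPTE=2/(1+\eta)$.
\end{remark}

\subsection{Stopped Greedy Algorithm under the Noise Model}
Fix $\epsilon\in(0,1/2)$, and set $\theta=\epsilon/60$ and $\delta=(\theta/n)^6$. Arithmetic operations and random draws have unit cost.

\subsubsection{Technique}
We estimate marginal profits by reverse reachable (RR) sets \cite{Borgs}, with weighted targets as in \cite{CGW}. To draw an RR set for $A$, choose a node $y$ of $\widehat G$ with probability $a(y)/W$. If $y\in A$, return the empty set. Otherwise return the nodes that reach $y$ in a fresh realization of $\widehat G-A$, found by reverse search. The set \emph{hits} $u$ if it meets $\widehat u$, which happens with probability $\Delta(u\mid A)/W$.

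An RR set lies in one level, so it contains at most one copy of each user. After $O(q(n+m))$ preprocessing, including an alias table for the targets, its expected cost is
\begin{equation}\label{eq:rr}
O\Big(1+\sum_u(1+\deg^-(u))\frac{\Delta(u\mid A)}{W}\Big)=O\Big(\frac{(n+m)M}{W}\Big).
\end{equation}

We use three procedures. The first is a stopping rule of the kind introduced in \cite{Dagum}.
\begin{itemize}
\item \textsc{Scale} draws RR sets for $\emptyset$ until some user has been hit $k_0=\lceil6\ln(n/\delta)\rceil$ times. If this takes $N_0$ sets, it returns $L=k_0W/(2N_0)$.
\item \textsc{Marginals}$(A)$ draws $N=\lceil3pW\ln(2n/\delta)/(\theta^2L)\rceil$ RR sets for $A$. Its estimate for $u$ is $W$ times the fraction that hit $u$.
\item \textsc{Lookahead} starts from the current state, including $\widehat\Delta_t$ and $v_t$. A \emph{rollout} simulates the rest of the unstopped greedy run, with fresh edge states and fresh calls to \textsc{Marginals}. It buys nothing, and it returns $Y=\sum_{k\ge t}\widehat d_k+\widehat h_{t+1}/2$. The procedure returns the median $\widehat Q_t$ of $k_2=2\lceil4\ln(1/\delta)\rceil+1$ independent averages, each of $k_1=\lceil36/\theta^2\rceil$ independent rollouts.
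\end{itemize}

\begin{algorithm}[htbp]
\caption{Sampled-Stopped-Greedy}\label{alg:noise}
\begin{algorithmic}[1]
\State $L\gets\textsc{Scale}$; $t\gets0$; $S_0\gets\emptyset$; $A_0\gets\emptyset$;
\While{$C_t\ne\emptyset$}
\State $\widehat\Delta_t\gets\textsc{Marginals}(A_t)$; $v_t\gets\arg\max_{u\in C_t}\widehat\Delta_t(u)/c(u)$;
\State $\widehat Q_t\gets\textsc{Lookahead}$;
\If{$t=0$} $\Gamma\gets\max\{\widehat h_0,\widehat Q_0\}$;
\EndIf
\If{$\widehat h_t+18\theta\Gamma\ge\widehat Q_t$}
\State seed $\arg\max_{u\in C_t}\widehat\Delta_t(u)$ and halt;
\EndIf
\State seed $v_t$; $S_{t+1}\gets S_t\cup\{v_t\}$; observe $A_{t+1}$; $t\gets t+1$;
\EndWhile
\end{algorithmic}
\end{algorithm}

The slack $18\theta\Gamma$ in Algorithm~\ref{alg:noise} makes the test err toward stopping. Its error is then paid once, rather than at every step.

\subsubsection{Theoretical Analysis}
\begin{lemma}\label{lem:rr}
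\textsc{Scale} satisfies $\Pr[L>M]\le\delta$ and $\E[1/L]\le2/M$, and it takes expected time $O(k_0(n+m))$. If $L\le M$, a call to \textsc{Marginals} satisfies \eqref{eq:acc} with probability at least $1-\delta$.
\end{lemma}
\begin{IEEEproof}
We use the Chernoff bound: a binomial variable with mean $\nu$ deviates from $\nu$ by at least $s$ in a given direction with probability at most $\exp(-s^2/(2\nu+s))$.

A user attaining $M$ is hit $k_0$ times after $k_0W/M$ sets in expectation. So $\E[N_0]\le k_0W/M$. This gives the bound on $\E[1/L]$ and, by \eqref{eq:rr} and Wald's identity, the time bound. If $L>M$, some user is hit $k_0$ times by the first $\lfloor k_0W/(2M)\rfloor$ sets. Each user's expected count in these sets is at most $k_0/2$. So this event has probability at most $ne^{-k_0/6}\le\delta$.

For \textsc{Marginals}, fix $u$ and put $\nu=N\Delta(u\mid A)/W$ and $\nu_0=NM/(pW)$. A violation of \eqref{eq:acc} requires a deviation of $\theta(\nu+\nu_0)$ in the count of $u$. This has probability at most $2\exp(-\theta^2\nu_0/3)\le\delta/n$. Sum over $u$.
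\end{IEEEproof}

\begin{lemma}\label{lem:roll}
Suppose that, given $\F_t$, the rollouts are independent continuations of a $\theta$-accurate run. Then $|\widehat Q_t-Q_t|\le4\theta\,\OPT$ with conditional probability at least $1-\delta$.
\end{lemma}
\begin{IEEEproof}
We first show that $R_k\le\OPT$ after every history (compare \cite{TY}). Fix the history $\F_k$. A policy starting from scratch can pretend that $S_k$ has been bought and $A_k$ deleted, and then imitate the rest of the run. It uses only the part of each cascade that is reachable within $\widehat G-A_k$. This part is truly infected, its outgoing edges are observed, and it has the distribution that it has in the run. The policy meets the hard budget and earns at least $R_k$, which proves the claim. Consequently,
\[
\E\Big[\Big(\sum_{k\ge t}d_k\Big)^2\Bigm|\F_t\Big]\le2\,\E\Big[\sum_{k\ge t}d_kR_k\Bigm|\F_t\Big]\le2\,\OPT^2 .
\]
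By \eqref{eq:acc},
\begin{equation}\label{eq:herr}
|\widehat h_k-h_k|\le2\theta M,\qquad
\sum_{k\ge t}|\widehat d_k-d_k|\le\theta\sum_{k\ge t}d_k+\theta M .
\end{equation}
Hence $|\E[Y\mid\F_t]-Q_t|\le3\theta\,\OPT$. Also $0\le Y\le(1+\theta)\sum_{k\ge t}d_k+M$, so $\E[Y^2\mid\F_t]\le9\,\OPT^2$. By Chebyshev's inequality, an average of $k_1$ rollouts is within $\theta\,\OPT$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median misses this range with probability at most $e^{-k_2/8}\le\delta$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1/2)$, and suppose that every user costs at most $B$. Algorithm~\ref{alg:noise} spends at most $B$ in every execution. Its expected profit is at least
\[
\max\{(\alpha-\epsilon)\OPT,\ (\beta-\epsilon)\OPTE\}\ \ge\ (1/2-\epsilon)\OPT .
\]
Its expected running time is $O((n+m)(pq\Lambda+p^3\Lambda^2))$, where $\Lambda=\epsilon^{-2}\log(n/\epsilon)$.
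\end{theorem}
\begin{IEEEproof}
The algorithm buys only candidates, whatever its estimates are. So the budget holds.

\emph{Removing failed estimates.} Define an ideal execution, with the same randomness, by making three corrections.
\begin{enumerate}
\item If $L>M$, replace $L$ by $M$.
\item Replace every output of \textsc{Marginals} that violates \eqref{eq:acc} by the exact marginal profits. Do this inside rollouts too.
\item If $|\widehat Q_t-Q_t|>4\theta\,\OPT$, replace $\widehat Q_t$ by $Q_t$.
\end{enumerate}
Given $L$, the second correction defines a $\theta$-accurate run, and the rollouts are independent continuations of it. The value $Q_t$ in the third correction refers to this run.

By Lemmas~\ref{lem:rr} and \ref{lem:roll}, each call needs correction with probability at most $\delta$. Since $n/\theta\ge120$, we have $k_1\le37/\theta^2$ and $k_2\le2n/\theta$. The number of calls is therefore at most
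\[
1+p(2+pk_1k_2)\le148(n/\theta)^3\le(n/\theta)^5 .
\]
So the actual and ideal executions differ with probability at most $\theta/n$. Profits lie in $[0,W]$. By \eqref{eq:scale}, the two expected profits differ by at most $\theta\,\OPT$.

\emph{Profit of the ideal execution.} Condition on $L$ and $\widehat\Delta_0$. Lemmas~\ref{lem:value} and \ref{lem:rule}, with $R_0\le\OPT$ and $h_t\le M$, give
\[
(1/2-5\theta)\OPT\le Z_0\le\max\{h_0,Q_0\}\le\tfrac32\OPT .
\]
The error in $\widehat h_t$ is at most $2\theta\,\OPT$ by \eqref{eq:herr}, and the error in $\widehat Q_t$ is at most $4\theta\,\OPT$. Hence $\OPT/3\le\Gamma\le2\,\OPT$.

Let $\sigma$ be the step at which the stopping test succeeds, or $T$ if it never does. It is a stopping time whose extra randomness consists of the rollout coins. For $t<\sigma$ the test fails, so
\[
h_t\le\widehat h_t+2\theta\,\OPT<\widehat Q_t-4\theta\,\OPT\le Q_t .
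\]
If $\sigma<T$, the test succeeds at $\sigma$, so
\[
Q_\sigma\le\widehat h_\sigma+18\theta\Gamma+4\theta\,\OPT\le h_\sigma+42\theta\,\OPT .
\]
In that case the last seed has marginal profit at least $h_\sigma-4\theta\,\OPT$, by \eqref{eq:acc}. If $\sigma=T$, then $h_\sigma=Q_\sigma=0$. By Lemma~\ref{lem:rule}, the ideal expected profit is at least
\[
\E\Big[\sum_{t<\sigma}d_t+\max\{h_\sigma,Q_\sigma\}\Big]-46\theta\,\OPT\ge Z_0-46\theta\,\OPT .
\]
Apply Lemma~\ref{lem:value}, remove the conditioning, and return to the actual execution. Each ratio loses at most $5\theta+46\theta+\theta<\epsilon$.

\emph{Running time.} By \eqref{eq:rr} and $\E[1/L]\le2/M$, a call to \textsc{Marginals} takes expected time $O(p(n+m)\Lambda)$. There are at most $pk_1k_2=O(p\Lambda)$ rollouts. Each makes at most $p$ such calls and spends $O(q(n+m))$ further time copying the state and simulating cascades. These costs dominate the preprocessing, \textsc{Scale} and the real run, and they sum to the stated bound.
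\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
Adaptive MBPM admits a $(1/2-\epsilon)$-approximation that never exceeds its budget, and the ratio approaches $1-1/e-\epsilon$ when seeds are cheap. The same holds for budgeted adaptive IM in the IC model with full-adoption feedback. Our results are theoretical, and we have not tested the policy on data. It remains open whether a polynomial-time policy can achieve $1-1/e-\epsilon$ against the hard-budget optimum for arbitrary costs.

\end{document}
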